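# Single Machine Scheduling with Discrete Earliness and Tardiness under Steady Demand

Claude

*Autonomous unpublished manuscript*

This paper studies the discrete earliness and tardiness problem of Harhalakis, Nagi and Proth when the same jobs are due at the end of each of $z$ periods. The data are integers, and the problem is nontrivial only when demand exceeds capacity. We construct one fixed set of part types for which computing the optimal cost from $z$, written in binary, is PSPACE-hard. This holds even if an additive error of $z^{1/3-\varepsilon}$ is allowed, for any fixed $\varepsilon>0$. Unless NP = PSPACE, no Mixed Integer Linear Programming (MILP) formulation constructible in time polynomial in $\log z$ reaches this accuracy. When the part types are the input, it is undecidable whether some first-period decision is optimal for all long horizons. On the positive side, the optimal cost for any fixed set of part types lies within $O(\sqrt z)$ of a quadratic polynomial in $z$, and this order of error is attained.

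Key words : Production/Scheduling, Early/Tardy Problem, High Multiplicity, Planning Horizon, Computational Complexity.

## 1 Introduction

Many plants ship at regular intervals and make a limited range of products. Harhalakis *et al* (1992) model such a plant as a single machine whose horizon is divided into $z$ elementary periods. Each job is penalized for the whole number of periods by which it is early or tardy. They prove NP-completeness and give a MILP formulation with $N(z+1)$ binary variables for $N$ jobs. They also show that jobs of the same *part type* may be ordered by due-date, and their branch-and-bound experiments indicate that this helps most when there are few part types.

It is natural to ask how much more can be gained from repetition. We consider the most repetitive situation, in which *the same order is due in every period*. An instance then consists of the part types, the order, and the number $z$. One might hope for an optimal schedule that settles into a cycle, or for a formulation that need not list the periods. One might at least hope to tell whether the best decision for the first period eventually stops depending on $z$. We show that each of these hopes fails, the second under a standard complexity assumption.

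Scheduling with fixed delivery dates is studied by Hall *et al* (2001), and Lee and Li (1996) prove strong NP-hardness for a model with equally spaced due-dates. Brauner *et al* (2005) discuss compactly encoded, or high-multiplicity, scheduling problems, for which even membership in NP is often unclear. Gabay *et al* (2015) treat one machine with constant demand rates, and obtain NP-hardness from sequence-dependent switching costs. Koutecký and Zink (2020) prove NP-hardness with six job types on related machines. Orlin (1981) shows that many periodic optimization problems are PSPACE-complete, and Fotakis *et al* (2026) prove this for pinwheel scheduling. In these hardness results the job data are part of the input. We fix the data and vary only the horizon, as Gottesman and Irani (2013) fix the rules and vary only the size in tiling problems.

Chand *et al* (1990) bound the horizon needed to settle the first decision in a lot size model with initially constant demand. Undecidability is known for the stability of given queueing policies (Gamarnik 2002), and for average costs in counter systems with state-dependent cost functions (Chatterjee *et al* 2019). The present model has no prescribed policy, set-ups or precedence constraints with which to control a computation. We know of no hardness result for it beyond NP-hardness.

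Let $V(z)$ be the optimal cost for horizon $z$. We prove three results.

(1) For one fixed set of part types, with one job of each type due per period, approximating $V(z)$ within $z^{1/3-\varepsilon}$ is PSPACE-hard when $z$ is written in binary. For these part types an error of $O(z^{1/3})$ is achievable, and every eventually cyclic schedule loses $\Omega(z)$.

(2) When the part types are the input, the existence of a planning horizon is undecidable, and in fact $\Sigma^0_2$-complete.

(3) For any fixed integer data, $V(z)$ equals a quadratic polynomial up to $O(\sqrt z)$. This order cannot be lowered in general.

Under overload $V(z)$ grows quadratically, so (1) concerns additive error, not relative error.

The idea is to use the backlogs of the part types as counters. The main difficulty is that a schedule may break the intended rules in any period at a bounded penalty, while the error allowed in (1) pays for a growing number of such violations. The simulated computation must therefore be repeated many times, and must read its input from quantities too large to be altered cheaply.

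Section 2 formulates the problem, and section 3 shows how schedules simulate counters. Sections 4, 5 and 6 prove results (1), (2) and (3). Section 7 concludes.

## 2 Problem Formulation

A *product line* consists of a period length $\Delta$ and $n$ part types. Type $i$ has a processing time $t_i<\Delta$, an earliness weight $w_i^+$, a tardiness weight $w_i^-$ and a demand $q_i$. All these numbers are positive integers. For a horizon $z$, exactly $q_i$ jobs of type $i$ are due in each period $d=1,\dots,z$.

All jobs are available at time zero. The machine processes one job at a time without preemption, and may be idle. A job completed at time $C$ has completion period $x=\min(\lceil C/\Delta\rceil,z+1)$. If it has type $i$ and due-date $d$, its penalty is

$$w_i^+(d-x)^+ + w_i^-(x-d)^+ . \tag{2.1}$$

Here $a^+=\max(a,0)$, and we also write $a^-=\max(-a,0)$. The least total penalty is $V(z)$. If $\sum_i q_it_i\le\Delta$ then $V(z)=0$. Otherwise the line is *overloaded*.

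Let $X_i(k)$ be the number of jobs of type $i$ completed by time $k\Delta$. The *backlog* and the *slack* at the end of period $k$ are

$$B_i(k)=kq_i-X_i(k),\qquad r(k)=k\Delta-\sum_i t_iX_i(k)\ \ge 0. \tag{2.2}$$

With $\omega=\sum_i q_it_i-\Delta$, we have

$$\sum_i t_iB_i(k)=k\omega+r(k). \tag{2.3}$$

The vector $X(1)$ is the *opening* of the schedule. An integer $z_0$ is a *planning horizon* if there is one opening that occurs in an optimal schedule for every $z\ge z_0$.

## 3 Preliminary Results

**Lemma 1:**

$V(z)$ is the minimum of

$$\mathrm{Cost}_z=\sum_{k=1}^z\sum_{i=1}^n\big(w_i^-B_i(k)^+ + w_i^+B_i(k)^-\big) \tag{3.1}$$

over all nonoverlapping sequences of jobs with nonnegative integer starting times, with any number of jobs of each type. The optimal openings are the same in both problems.

Proof :

A job pays $w_i^-$ for each $k$ with $d\le k<x$, and $w_i^+$ for each $k$ with $x\le k<d$. For given $i$ and $k$, the numbers of jobs in these two situations differ by $B_i(k)$. So the total penalty is at least (3.1). Equality holds when the jobs of each type are completed in due-date order, as in theorem 1 of Harhalakis *et al* (1992).

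Rounding all completion times up to integers preserves feasibility and completion periods. If more than $zq_i$ jobs of type $i$ are completed within the horizon, deleting the last of them lowers (3.1). Missing jobs can be added after the horizon.

Q.E.D.

From now on the cost of a schedule means (3.1).

### 3.1 Toll systems

A *toll system* is a finite directed graph, with loops allowed, together with an initial vertex and $D$ counters. Each arc $e$ has an effect $\delta(e)\in\{-1,0,1\}^D$ and a nonnegative integer toll $\pi(e)$. This is a vector addition system with states and costs. We call the units held by a counter *tokens*.

A *run* starts at the initial vertex with all counters zero, and keeps the counters nonnegative. Each step is of one of two kinds:

(i) it follows an arc and adds its effect to the counters;

(ii) it is a *fault*, which jumps to any vertex and changes the counters in any way that raises none by more than 1.

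A run without faults is *exact*. Given an integer $\lambda\ge1$, the *price* of a run is the sum of its tolls plus $\lambda$ for each fault. A run with $\varphi$ faults splits into $\varphi+1$ fault-free *stretches*, some possibly empty.

**Lemma 2:**

From a toll system with an arc leaving its initial vertex, and from $\lambda$, one can compute a product line with $q_i=1$ and $w_i^+=w_i^-$, a quadratic polynomial $Q$, and distinct openings for the arcs leaving the initial vertex, such that:

(a) an exact run of length $z$ and price $h$ yields a schedule of cost $Q(z)+h$, with the opening of its first arc;

(b) a schedule of cost $Q(z)+h$ yields a run of length $z$ and price at most $h$; if this run is exact, the schedule has the opening of its first arc.

Proof :

*Places and transitions.* The *places* are the $D$ counters and the *control places* $(e,s)$, for each arc $e$ and each $s\in\{0,1\}$. There are two kinds of *transitions*.

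- For each arc $e$ leaving the initial vertex, an initial transition adds $\delta(e)$ to the counters and one token to $(e,0)$.
- For each $(e,s)$ and each arc $e'$ leaving the head of $e$, an ordinary transition adds $\delta(e')$ and moves one token from $(e,s)$ to $(e',1-s)$.

Number the places $1,\dots,p$. Transition $\tau$ then has an effect $\delta^\tau\in\{-1,0,1\}^p$.

*Processing times.* We use the digit encoding familiar from subset sum reductions (Garey and Johnson 1979). There is one part type for each place and one for each transition. With $g=2p+1$, set

$$t_i=2(g^{p+1}+g^i)\quad(1\le i\le p),\qquad \Delta=1+4\sum_{i=1}^p t_i,\qquad t_\tau=\Delta-\sum_{i=1}^p(1-\delta_i^\tau)t_i .$$

The *batch* of $\tau$ consists of one job of type $\tau$ and $1-\delta^\tau_i$ jobs of each place $i$. Its total length is $\Delta$. A period that completes this batch changes the backlogs of the places by $\delta^\tau$. The opening of an arc is the batch of its initial transition.

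Every collection of jobs of total length $\Delta$ is a batch. Indeed, $\Delta$ is odd, the $t_i$ are even, and each $t_\tau$ is odd and lies strictly between $\Delta/2$ and $\Delta$. So the collection has exactly one transition job $\tau$, and its numbers $y_i$ of place jobs satisfy

$$\sum_i y_i(g^{p+1}+g^i)=\sum_i(1-\delta_i^\tau)(g^{p+1}+g^i)<(2p+1)g^{p+1}.$$

Hence each $y_i<g$, and comparing digits in base $g$ gives $y_i=1-\delta_i^\tau$.

*Weights.* For every part type let $w_i^+=w_i^-=8\lambda t_i+c_i$. Here $c_i=2\lambda+\pi(e)$ if $i$ is a control place $(e,s)$, and $c_i=0$ otherwise. By (2.3), the $k$-th term of (3.1) is $8\lambda\omega k+2\lambda+E(k)$, where

$$E(k)=8\lambda r(k)+16\lambda\sum_i t_iB_i(k)^-+\sum_i c_i|B_i(k)|-2\lambda. \tag{3.2}$$

Put $Q(z)=4\lambda\omega z(z+1)+2\lambda z$. The cost of a schedule is then $Q(z)+\sum_{k=1}^z E(k)$.

Call $k$ *tight* if $r(k)=0$ and $B(k)\ge0$. Call $k\ge1$ *good* if it is tight and the control places have total backlog 1. If this unit is at $(e,s)$, then $E(k)=\pi(e)$. We also call $0$ good. All other indices are *bad*.

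For (a), process in each period the batch of the corresponding step of the run. Every index is then good, and $\sum E(k)=h$.

For (b), observe that if $k-1$ and $k$ are both tight, the jobs completed in period $k$ have total length $\Delta$. They form a batch, so some control place has positive backlog at $k$. There are three cases for a bad index $k$:

(1) If $k$ is not tight, then $E(k)\ge6\lambda$.

(2) If $k$ is tight with control backlog at least 2, then $E(k)\ge2\lambda$.

(3) If $k$ is tight with control backlog 0, then $E(k)=-2\lambda$, and $k-1$ falls under case (1).

Pair each index of case (3) with its predecessor. This shows that the bad indices contribute at least $2\lambda$ each on average.

Define a run whose counters at time $k$ are the values $B_i(k)^+$. At a good $k\ge1$ with its control unit at $(e,s)$, the vertex is the head of $e$. At a bad index the vertex is arbitrary.

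Suppose that $k-1$ and $k$ are good. The batch of period $k$ is initial if $k=1$. Otherwise it is ordinary and moves the control unit present at $k-1$. In both cases step $k$ follows an arc of toll $E(k)$.

Declare all other steps to be faults. This is allowed because no backlog rises by more than 1 per period. There are at most two faults per bad index, so the price is at most $\sum E(k)=h$. If there is no fault, period 1 completes the opening of the first arc.

Q.E.D.

### 3.2 Counter machines and rounds

A *counter machine* is a finite directed graph with an initial vertex, whose arcs are labelled inc $c$, dec $c$ or zero $c$. A computation starts with all counters zero. It may take dec $c$ only if $c>0$, and zero $c$ only if $c=0$. Deterministic counter machines simulate Turing machines (Minsky 1967). Space $s$ can be simulated with counters bounded by $2^{O(s)}$ (Fischer *et al* 1968).

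Toll systems have no zero test, and we replace it as follows. A *register* is a pair of counters, called its banks 0 and 1. Its value is their sum. A *round* with source bank $s$ is a vertex with some closed paths attached, called *moves*.

- The move $x\to x'$ is a loop that takes a token from bank $s$ of register $x$ to bank $1-s$ of register $x'$.
- The move $(x,y)\to(x',y')$ is a closed path of two such arcs.
- A move $x\to x$ is called *plain*.

Every round is present for both source banks, and consecutive rounds use opposite ones. Moves have no toll.

A token can be moved at most once in a round. If no move takes tokens from $x$, the round can move all tokens only when $x=0$. Certifying zero tests by forcing loops to run as often as possible is an idea from the theory of Petri nets; see Czerwiński *et al* (2021). Here the incentive is to fill the horizon cheaply.

## 4 PSPACE-completeness

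**Theorem 1:**

There are a fixed overloaded product line, with $q_i=1$ and $w_i^+=w_i^-$ for all $i$, and a quadratic polynomial $Q$, such that:

(a) deciding whether $V(z)\le F$, for $z$ and $F$ in binary, is PSPACE-complete;

(b) for each fixed $\varepsilon>0$, computing a number within $z^{1/3-\varepsilon}$ of $V(z)$, for $z$ in binary, is PSPACE-hard;

(c) $V(z)=Q(z)+2\sqrt z+O(z^{1/3})$.

In the system constructed below, a cheap run holds about $z^{1/2}$ tokens, of which about $z^{1/3}$ are reference tokens. The ratio of these two numbers encodes an input. The run can test this input repeatedly, and earns some free steps each time the input is accepted.

### 4.1 The construction

Fix a PSPACE-complete set $\mathcal A$ of integers $v\ge128$, written in binary, that is decidable in linear space. Such a set is obtained by padding. There are a counter machine with a final vertex, and an integer $\kappa\ge1$, with two properties:

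- every computation that reaches the final vertex has $c_1=v^5$ and $c_2=v^5+v^4$ there, for some $v\in\mathcal A$;
- each $v\in\mathcal A$ has such a computation of at most $v^\kappa$ steps.

The machine guesses $v$ by repeated increments, tests membership, and computes the two polynomials. After the guess it is deterministic and its counters are bounded by $v^{O(1)}$, which gives the time bound.

The *main system* has registers $\mathit{ref}$, $\mathit{pool}$, $\mathit{half}$ and $\mathit{unit}$, and one register for each counter of the machine. Its rounds are listed in table 4.1. There is a separate inc, dec or zero round for each arc of the machine.

| Round | Special moves | Plain moves for |
|---|---|---|
| Start | $(x,y)\to(\mathit{pool},\mathit{half})$ and $(\mathit{ref},y)\to(\mathit{ref},\mathit{half})$, for all $x,y\ne\mathit{ref}$ | no register |
| Halve | $(\mathit{half},\mathit{half})\to(\mathit{pool},\mathit{half})$ | all but $\mathit{half}$ |
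| Choose | $\mathit{pool}\to\mathit{unit}$ | all registers |
| inc $c$ | $(\mathit{unit},\mathit{pool})\to(\mathit{unit},c)$ | all but $\mathit{unit}$ |
| dec $c$ | $(\mathit{unit},c)\to(\mathit{unit},\mathit{pool})$ | all but $\mathit{unit}$ |
| zero $c$ | none | all but $c$ |
| Compare | $(\mathit{half},c_1)\to(\mathit{half},c_1)$; $(\mathit{ref},c_2)\to(\mathit{ref},c_2)$; $\mathit{unit}\to\mathit{unit}$ followed by a bonus arc | all but these five registers |

Table 4.1 : Rounds of the main system

The *bonus arc* has no effect and no toll. It makes the move of one token take two steps.

Each round ends with an arc of toll 1 to the next round. A *trial* consists of Start, any number of Halve rounds, Choose, the rounds of a walk from the initial to the final vertex of the machine, and Compare. Rounds follow one another in this order, and Compare is followed by Start. We also allow Start to be followed by Start.

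The *timer* is a second system, with one register $\mathit{clock}$ and one counter of fuel. Its rounds have only the move $\mathit{clock}\to\mathit{clock}$. They are of two kinds, which may occur in any order.

- A *paid* round is entered by an arc of toll 1, and each of its moves also produces one unit of fuel.
- A *free* round is entered by an arc that consumes one unit of fuel.

With $U$ tokens in $\mathit{clock}$, one paid round and $U$ free rounds can last $(U+1)^2$ steps in total.

The two systems run simultaneously. That is, we take pairs of vertices and pairs of arcs, and add the effects and tolls. Finally, we add an initial vertex with two *loading* loops, which put tokens in bank 0:

- one has toll 1 and adds a token to $\mathit{pool}$;
- the other has toll 3 and adds a token to each of $\mathit{ref}$ and $\mathit{clock}$.

A toll-free exit arc leads from this vertex to the pair (Start, paid), both with source bank 0.

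Let $D$ be the total number of counters and put $\lambda=4D+9$. Lemma 2 gives the product line and the polynomial $Q$. Write

$$\Phi(z)=2z^{1/2}+3z^{1/3}.$$

### 4.2 Lower bound for the price

Consider a run of length $z$ with $\varphi$ faults. Suppose that it takes the two loading loops $h_1$ and $h_2$ times, and put

$$U=h_2+D\varphi,\qquad M=U+h_1+D\varphi .$$

At all times $\mathit{ref}$ and $\mathit{clock}$ each hold at most $U$ tokens. The other registers of the main system together hold at most $M-U$.

Call a trial *complete* if it lies wholly within one stretch. The *loss* $\ell$ of one of its rounds is $M$ minus the number of tokens moved. Thus at most $\ell$ tokens stay unmoved in that round, and at least $U-\ell$ tokens of $\mathit{ref}$ are moved. The *bonus* of the trial is its number of bonus arcs. The trial is *profitable* if its bonus exceeds its total loss.

**Lemma 3:**

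For every profitable trial, with bonus $b$, there are $v'\in\mathcal A$ and an integer $i$ such that

$$1\le b\le \frac{U}{v'^5},\qquad \left|\ln\frac{2^iU}{M}-\ln\Big(1+\frac1{v'}\Big)\right|\le \frac4{v'^5}. \tag{4.1}$$

Proof :

Let $L$ be the total loss. Let $u$ be the value of $\mathit{unit}$ after Choose, which stays constant for the rest of the trial. Then $0\le L<b\le u$.

For a machine counter $c$, let $\hat c$ be the number of inc $c$ rounds so far minus the number of dec $c$ rounds. After Start, the value of register $c$ is at most the loss of that round. An inc or dec round of loss $\ell$ changes it by an amount between $u-\ell$ and $u$. Hence $|c-\hat cu|$ is at most the loss accumulated so far.

Since $c\ge0$ and $L<u$, we always have $\hat c\ge0$. In a zero $c$ round of loss $\ell$ we have $c\le\ell$, so $\hat cu\le L<u$ and $\hat c=0$. The walk is therefore a true computation. It ends with $\hat c_1=v'^5$ and $\hat c_2=v'^5+v'^4$ for some $v'\in\mathcal A$.

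A Start round of loss $\ell$ leaves $\mathit{half}$ within $\ell/2$ of $M/2$. A Halve round of loss $\ell$ halves it with error at most $\ell/2$. If these rounds number $i$ in total, then afterwards $|\mathit{half}-M/2^i|\le L$.

A Compare round of loss $\ell$ forces $|\mathit{half}-c_1|\le\ell$ and $|U-c_2|\le\ell$. Consequently

$$|U-(v'^5+v'^4)u|<u,\qquad |M/2^i-v'^5u|<2u .$$

The first inequality gives $u\le U/v'^5$. On taking logarithms, the two inequalities give errors of at most $v'^{-5}$ and $3v'^{-5}$.

Q.E.D.

Let $b$ now be the largest bonus of a profitable trial, with $b=0$ if there is none. Put $\bar M=M+1+b$ and $\bar U=U+1$.

**Lemma 4:**

If $z$ is large enough and the price of the run is at most $\Phi(z)$, then $\bar U\le4z^{1/3}$ and

$$\text{price}\ \ge\ \Phi(z)+\frac{z^{1/3}}2\,\ln^2\!\Big(\frac{z^{1/6}\,\bar U}{\bar M}\Big)-b-10. \tag{4.2}$$

Proof :

Let $R_1$ and $R_2$ be the tolls paid in the main system and in the timer. By the choice of $\lambda$,

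$$\text{price}=M+2U+R_1+R_2+9\varphi. \tag{4.3}$$

Loading loops, exit arcs and faults account for at most $M+2\varphi+1$ steps.

The remaining steps form at most $R_1+\varphi+1$ whole or partial rounds of the main system. Each has at most $M+1$ steps other than bonus arcs, and at most $M+1$ bonus arcs. In each stretch, only the first and the last Compare round can fail to belong to a complete trial. There are at most $R_1$ complete trials, and in each of them the bonus minus the loss is at most $b$. Therefore

$$z\le M+2\varphi+1+(R_1+3\varphi+3)(M+1)+R_1b\le(R_1+5\varphi+4)\bar M. \tag{4.4}$$

In the timer, at most $R_2+\varphi+1$ whole or partial rounds are entered without consuming fuel. The fuel produced, including that from faults, is at most $U(R_2+\varphi+1)+\varphi$. Each round takes at most $\bar U$ steps. Therefore

$$z\le M+2\varphi+1+(R_2+\varphi+1)\bar U^2+\varphi\bar U\le M+(R_2+4\varphi+2)\bar U^2. \tag{4.5}$$

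Combining (4.3), (4.4) and (4.5) gives

$$\text{price}\ \ge\ \bar M+\frac z{\bar M}+2\bar U+\frac{z-M}{\bar U^2}-b-9. \tag{4.6}$$

For large $z$, (4.3) gives $M\le3\sqrt z\le z/2$. We also have $b\le\bar U$ and $\bar M+z/\bar M\ge2\sqrt z$. So (4.6) yields

$$\bar U+\frac{z}{2\bar U^2}\le3z^{1/3}+9\le4z^{1/3}.$$

Thus $\bar U\le4z^{1/3}$ and $\bar U^2\ge z^{2/3}/8$. In particular, $M/\bar U^2\le1$ for large $z$.

Write $\bar M=z^{1/2}e^\xi$ and $\bar U=z^{1/3}e^\eta$. We use

$$e^\xi+e^{-\xi}\ge2+\xi^2,\qquad 2e^\eta+e^{-2\eta}\ge2e^\eta+2e^{-\eta}-1\ge3+2\eta^2 .$$

By (4.6), the price is at least $\Phi(z)+z^{1/3}(\xi^2+\eta^2)-b-10$. Since $\xi^2+\eta^2\ge(\eta-\xi)^2/2$, this proves (4.2).

Q.E.D.

### 4.3 Proof of theorem 1

(1) *The problem is in PSPACE.* Guess a schedule with integer starting times, one job at a time. Keep only the current time, the vector $X$ and the accumulated cost (3.1). This needs polynomial space, and nondeterministic polynomial space equals PSPACE.

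(2) *The estimate (c) holds.* Lemmas 2 and 4, with $b\le\bar U$, give $V(z)\ge Q(z)+2\sqrt z-O(z^{1/3})$. Conversely, load $2\lceil\sqrt z/2\rceil$ tokens in the main system, of which $\lceil z^{1/3}\rceil$ are in $\mathit{ref}$. Repeat Start without loss, and use the timer in full. This exact run has price at most $\Phi(z)+O(1)$.

(3) *The reduction.* We may assume $\varepsilon<1/3$. Fix an integer $C\ge\kappa+6$, large in terms of $\varepsilon$ and $\kappa$. We may also assume that the input $v$ is large. Put

$$j=C\lceil\log_2v\rceil,\qquad u^*=\frac{4^j}{v^2(v+1)^3},\qquad u_0=\lceil u^*\rceil,$$

$$M_0=2^jv^5u_0,\qquad U_0=(v^5+v^4)u_0,\qquad z=M_0^2 .$$

These numbers can be computed in time polynomial in $\log v$. We have $u^*\ge v^5$, $z\ge v^{2C}$ and $U_0^3/z=u_0/u^*$. It follows that

$$z^{1/3}\le U_0\le z^{1/3}+2v^5,\qquad \left|\ln\big(2^jz^{-1/6}\big)-\ln\Big(1+\frac1v\Big)\right|\le \frac1{v^5}. \tag{4.7}$$

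*Suppose that $v\in\mathcal A$.* Load $M_0$ tokens in the main system, of which $U_0$ are in $\mathit{ref}$. The toll is $M_0+2U_0$. Then repeat the following trial: Start, $j-1$ Halve rounds, Choose with $\mathit{unit}=u_0$, a computation for $v$ of at most $v^\kappa$ steps, and Compare.

After Start the pool holds $M_0/2-U_0\ge(v^\kappa+1)u_0$ tokens, which suffices for Choose and for all increments. At Compare we have $\mathit{half}=c_1=v^5u_0$ and $\mathit{ref}=c_2=U_0$. So every round can move all tokens, and the bonus is $u_0$.

The trial has $R\le v^\kappa+j+2\le v^{\kappa+1}$ rounds and lasts more than $RM_0+u_0$ steps. In $z$ steps the main system therefore pays at most

$$\frac{z}{M_0+u_0/R}+R\ \le\ M_0-\frac{u_0}{2R}+R .$$

The timer pays at most $z/U_0^2\le z^{1/3}$. By (4.7), the price is at most $\Phi(z)-u_0/(2R)+R+4v^5$. Now $u_0\ge z^{1/3}/(2v^5)$ and $v\le z^{1/(2C)}$. For $C$ large enough, lemma 2(a) gives

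$$V(z)\le Q(z)+\Phi(z)-z^{1/3-\varepsilon/2}. \tag{4.8}$$

*Suppose that $v\notin\mathcal A$.* We show that every run of length $z$ has price at least $\Phi(z)-10$. By lemma 4, we need only consider a run of price at most $\Phi(z)$ with $b>0$. Apply lemma 3 to a profitable trial of bonus $b$. It gives $v'\in\mathcal A$, so $v'\ne v$.

Put $\mu=\min(v,v')\ge128$. For every integer $m$,

$$\left|\ln\Big(1+\frac1{v'}\Big)-\ln\Big(1+\frac1v\Big)+m\ln2\right|\ge\frac1{2\mu^2}. \tag{4.9}$$

Indeed, for $m=0$ the left side is at least $\ln\big(1+\frac1{\mu(\mu+2)}\big)\ge(\mu+1)^{-2}$. For $m\ne0$ it is at least $\ln2-1/128$.

By (4.1), both $\ln(\bar U/U)$ and $\ln(\bar M/M)$ lie between $0$ and $2v'^{-5}$. Combining this with (4.1), (4.7) and (4.9), we obtain

$$\left|\ln\frac{z^{1/6}\,\bar U}{\bar M}\right|\ge\frac1{2\mu^2}-\frac7{\mu^5}\ge\frac1{4v'^2}.$$

The logarithmic term of (4.2) is thus at least

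$$\frac{z^{1/3}}{32v'^4}\ \ge\ \frac{4z^{1/3}}{v'^5}\ \ge\ \frac{U}{v'^5}\ \ge\ b .$$

So the price is at least $\Phi(z)-10$, and lemma 2(b) gives

$$V(z)\ge Q(z)+\Phi(z)-10. \tag{4.10}$$

The threshold $F=Q(z)+\lfloor\Phi(z)\rfloor-11$ separates (4.8) from (4.10), which proves (a). For large $v$, any estimate within $z^{1/3-\varepsilon}$ of $V(z)$ also separates them, which proves (b).

Q.E.D.

**Corollary 1:**

For the product line of theorem 1:

(a) Unless NP = PSPACE, no algorithm running in time polynomial in $\log z$ can write a MILP whose minimum is always within $z^{1/3-\varepsilon}$ of $V(z)$.

(b) If the vector of jobs completed per period by an infinite schedule is eventually periodic, then its cost satisfies $\mathrm{Cost}_z-V(z)=\Omega(z)$.

Proof :

Deciding whether a MILP has a solution of value at most a given number is in NP. By (4.8) and (4.10), the algorithm in (a) would place $\mathcal A$ in NP.

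In (b), consider the residue classes modulo the cycle length. On each class, every $B_i(k)$ is eventually affine in $k$, and hence so is the $k$-th term of (3.1). Thus $\mathrm{Cost}_z-Q(z)$ is eventually a polynomial on each class. By theorem 1(c) it tends to infinity, so it grows at least linearly. On the other hand, $V(z)-Q(z)=O(\sqrt z)$.

Q.E.D.

## 5 Planning Horizons

**Theorem 2:**

Deciding whether a given product line has a planning horizon is $\Sigma_2^0$-complete, and hence undecidable. This holds even if $q_i=1$ and $w_i^+=w_i^-$ for all $i$. Among the lines that have a planning horizon, the least one is not bounded by any computable function of the data.

Proof :

Take a deterministic counter machine that never stops, and whose vertices are coloured 1 or 2. Let $\chi(m)$ be the colour reached after $m$ steps.

We build a toll system with a counter of fuel, a register $\mathit{pool}$, and a register for each machine counter. Two arcs, numbered $j=1,2$, leave the initial vertex. They lead to separate copies of the following structure.

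(i) The first vertex has a loading loop of toll 1, which adds one unit of fuel and one token to bank 0 of $\mathit{pool}$. There are no other tolls. An exit arc leads to the initial vertex of the machine, with source bank 0.

(ii) Each machine vertex is present for both banks, and each machine arc is replaced by a round. The arc entering the round consumes one unit of fuel. The round has all plain moves, except that of $c$ when the label is zero $c$. For inc $c$ or dec $c$, the arc leaving the round transfers one token from $\mathit{pool}$ to $c$, or back, within the new bank.

(iii) In copy $j$, each machine vertex of colour $j$ has an additional arc to a dead end.

Put

$$T(m)=2+m+m(m+2)=(m+1)(m+2).$$

An exact run of price $m$ has at most $m$ rounds, each of at most $m+2$ steps. So its length is at most $T(m)+1$. Equality requires $m$ rounds that move all $m$ tokens, followed by the arc of (iii). All zero tests are then correct, and therefore $\chi(m)=j$.

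Conversely, load $m$ tokens and follow the computation for $m$ steps. The pool suffices for all increments. This gives length $T(m)$ in either copy, and length $T(m)+1$ in copy $\chi(m)$.

Now consider a run with toll $h$ and $\varphi\ge1$ faults. Its registers hold at most $h+D\varphi$ tokens, and it has at most $h+2\varphi$ whole or partial rounds. Outside the rounds it has $h$ loading steps, $\varphi$ faults, and at most three other steps per stretch. Its length is thus at most

$$(h+2\varphi)(h+D\varphi+2)+h+7\varphi\ \le\ T\big(h+(D+7)\varphi\big).$$

With $\lambda=D+8$, some exact run of the same length has a strictly smaller price.

Apply lemma 2. Every optimal schedule yields an exact run of least price, and every such run yields an optimal schedule. Hence, for $z=T(m)+1$, the only optimal opening is that of arc $\chi(m)$. For every other $z$, the optimal openings are those of both arcs. *A planning horizon exists if and only if $\chi$ is eventually constant.*

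Deciding whether a given program enumerates a finite set is $\Sigma^0_2$-complete (Soare 1987). Let the machine simulate the program, and idle forever if it stops. Let it visit colour 2 for one isolated step whenever a new element appears, and have colour 1 otherwise. Then $\chi$ is eventually constant exactly when the set is finite. This proves hardness. The problem belongs to $\Sigma^0_2$ because the optimal openings can be computed for each $z$.

Finally, let the machine visit colour 2 only once, if and when a given program halts. A planning horizon then always exists. If the program halts, the least one exceeds the number of steps simulated. A computable bound would therefore decide the halting problem.

Q.E.D.

## 6 A Closed-Form Estimate

This section shows that the additive error in theorem 1(b) cannot be raised beyond the order $\sqrt z$ for any fixed product line. The proof repeats cycles in blocks, protected by a buffer. A similar device gives quadratic lower bounds on the termination time of vector addition systems (Brázdil *et al* 2018). Here we must first reduce an infinite state space to finitely many useful cycles.

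**Theorem 3:**

For every product line there are rational numbers $\alpha$ and $\beta$ such that

$$V(z)=\alpha\,\frac{z(z+1)}2+\beta z+O(\sqrt z),$$

where the implied constant depends on the line. For the line of theorem 1, no polynomial approximates $V(z)$ within $o(\sqrt z)$.

Proof :

The last statement follows from theorem 1(c). For the first, we may assume that the line is overloaded.

*The state graph.* Let $\rho$ be the largest number such that the types with $w_i^-/t_i\ge\rho$ have total load $\sum q_it_i>\Delta$. Let $I_>$, $I_=$ and $I_<$ be the sets of types whose ratio $w_i^-/t_i$ is above, equal to and below $\rho$. Put $J=I_=\cup I_<$. By (2.3), the $k$-th term of (3.1) equals $\alpha k+f(k)+P(k)$, where

$$\alpha=\rho\omega-\sum_{I_<}(\rho t_i-w_i^-)q_i,\qquad P=\sum_{J}(w_i^++w_i^-)B_i^-,$$

$$f=\rho r+\sum_{I_>}\big[(w_i^--\rho t_i)B_i^++(w_i^++\rho t_i)B_i^-\big]+\sum_{I_<}(\rho t_i-w_i^-)X_i .$$

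The *state* at the end of a period consists of $r$, the $B_i$ for $i\in I_>$, the $X_i$ for $i\in I_<$, and the type and elapsed time of any job in progress. The function $f$ is nonnegative and depends only on the state. Only finitely many states have $f$ below any given bound.

Form the graph of states reachable from the initial state $\sigma_0$, with one arc for each way of scheduling one period. Each state has finitely many outgoing arcs. The *cost* of an arc is the value of $f$ at its head. Its *effect* is the change in $(B_i)_{i\in J}$, whose entries are bounded in absolute value by $a=\Delta+\max_i q_i$.

Let $G(z)=V(z)-\alpha z(z+1)/2$. Then $G(z)$ is the minimum, over walks of length $z$ from $\sigma_0$, of the cost of the walk plus $\sum_kP(k)$.

*A buffer cycle.* Put $\Lambda=\sum_{I_=}q_it_i$ and $\theta=\Delta-\sum_{I_>}q_it_i$, so that $0\le\theta<\Lambda$. Process without idle time $\Lambda q_i$ jobs of each type in $I_>$ and $\theta q_i$ jobs of each type in $I_=$. This takes exactly $\Lambda$ periods. It defines a closed walk $W$ at $\sigma_0$, of some cost $f_0$, whose effect is at least 1 in every coordinate.

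Repeating $W$ makes $P$ vanish after a bounded time, so $G(z)=O(z)$. If some $B_i$ with $i\in J$ reaches $-d$, it is at most $-d/2$ at the ends of at least $d/(2a)$ periods. Hence, along an optimal walk, all these backlogs are at least $-d_0$ for an integer $d_0=O(\sqrt z)$.

*Definition of $\beta$.* Put $f_1=(a+1)f_0+1$. Call a simple cycle *cheap* if its cost is at most $f_1$ times its length. Let $\nu$ be the number of states with $f\le2f_1$. A simple path or cycle of length $\ell$ costs at least $2f_1(\ell-\nu)$. A cheap cycle therefore has length at most $2\nu$ and meets one of these $\nu$ states. So the set $\Gamma$, consisting of $W$ and the cheap cycles, is finite.

A *plan* consists of two things. The first is a sequence $K_1,\dots,K_s$ of distinct strongly connected components, with $\sigma_0\in K_1$. Each must contain a member of $\Gamma$ and be reachable from the preceding one. The second is a weight $y_\gamma\ge0$ for each member $\gamma$ of $\Gamma$ in these components, such that

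$$\sum_\gamma y_\gamma\,\mathrm{length}(\gamma)\ge1,\qquad Y_j:=\sum_{\gamma\text{ in }K_1,\dots,K_j}y_\gamma\,\mathrm{effect}(\gamma)\ge0\quad(j=1,\dots,s).$$

Let $\beta$ be the least value of $\sum y_\gamma\,\mathrm{cost}(\gamma)$ over all plans. It is the minimum of finitely many rational linear programs, each feasible and bounded below. So it is attained and rational.

*Lower bound.* Decompose an optimal walk into simple cycles and one simple path. Let $\ell$ be the total length of the path and of the cycles that are not cheap. These parts cost at least $f_1\ell-2f_1\nu$.

List the component of $\sigma_0$ and the components of the cheap cycles, in the order visited. The part of the walk up to its last visit to $K_j$ consists of its cheap cycles in $K_1,\dots,K_j$ and at most $\ell$ other arcs. The total effect of these cycles is thus at least $-a\ell-d_0$ in every coordinate.

Add $(a+1)\ell+d_0$ copies of $W$ to the cheap cycles, and divide all multiplicities by $z$. The result is a plan. Therefore

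$$\beta z\le\big(G(z)-f_1\ell+2f_1\nu\big)+f_0\big((a+1)\ell+d_0\big)\le G(z)+O(\sqrt z).$$

*Upper bound.* Fix an optimal plan and put $h=\lceil\sqrt z\rceil$. Begin with $ch$ copies of $W$, for a large integer constant $c$. Then visit $K_1,\dots,K_s$ in turn, along fixed connecting paths. In $K_j$ make $h$ tours, each of which traverses every member $\gamma$ of $\Gamma$ in $K_j$ exactly $\lceil y_\gamma h\rceil$ times.

This walk has length at least $h^2\ge z$ and cost $\beta h^2+O(h)$. At any time, the effect accumulated after the initial copies of $W$ is within $O(h)$ of a convex combination of $h^2Y_{j-1}$ and $h^2Y_j$ for some $j$, where $Y_0=0$. These vectors are nonnegative, and the error does not depend on $c$. For $c$ large enough, $P$ therefore vanishes after a bounded initial time. Truncating the walk gives $G(z)\le\beta z+O(\sqrt z)$.

Q.E.D.

## 7 Conclusions

We have considered the discrete earliness and tardiness problem with the same order in every period. For each fixed product line, the optimal cost has a closed form up to $O(\sqrt z)$. The remainder, however, can encode arbitrary polynomial-space computations. For one line it is PSPACE-hard to estimate within $z^{1/3-\varepsilon}$ when $z$ is given in binary. Thus, unless NP = PSPACE, aggregating jobs into part types cannot lead to an exact MILP constructible in time polynomial in $\log z$. For general lines, no algorithm can tell whether the first decision eventually stabilizes.

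The binary encoding is essential to theorem 1. For a fixed line, dynamic programming over the time and the vector $X$ is polynomial in $z$ itself. Our constructions also use permanent overload and many part types, and we have not tried to minimize their number.

Two questions remain. The exponent $1/3$ is exact for our line, but we do not know whether another line is hard at some exponent between $1/3$ and $1/2$. It would also be useful to settle the steady-demand problem for two to six part types, the range tested by Harhalakis *et al* (1992).
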